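\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{Sharp Thresholds for the Incomplete Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set of $n$ items is split into $k$ hidden clusters. Asked whether two items lie in the same cluster, an oracle says yes with probability $p$ if they do and with probability $q<p$ if they do not, and it never changes an answer. Mazumdar and Saha called this the incomplete stochastic block model and asked for its sharp thresholds. We determine the threshold number of adaptive queries when $k\gg\log n$, for dense and sparse oracles and for unequal clusters of comparable size. It equals $n$ times a sum, over pairs of clusters, of the Bayes cost of a two-armed bandit. For equal clusters and a sparse oracle this is $(1+o(1))\,nk/D(q\|p)$, and a $\gamma$ fraction of this budget clusters a $\gamma$ fraction of the items and no more. The main step is to prove that a query between two unclassified items can help only one of them, however the queries are chosen. For constant noise the threshold is attained in polynomial time whenever $k=o(\sqrt n/\log n)$. We also give the sharp adaptive and non-adaptive thresholds for constant $k$ and logarithmic degree.
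\end{abstract}

\maketitle

\section{Introduction}

In many clustering tasks the data consist of pairwise comparisons that are both unreliable and costly. Mazumdar and Saha \cite{MS} modeled this by an oracle that answers same-cluster queries with random, persistent errors. They proved that $\Omega(nk/\Delta)$ queries are needed to recover $k$ balanced clusters of $n$ items, where $\Delta$ is a divergence between the two answer distributions. Their algorithms first find a few members of every cluster and then classify each remaining item on its own.

This strategy looks wasteful. A query between two unclassified items carries information about both, and the best decoders for block models estimate all labels jointly. We prove that with many clusters nothing can be gained in this way, even in the leading constant. This gives the exact asymptotic query complexity.

\vspace{0.1in}
\noindent{\bf Clustering with a Faulty Oracle.}
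The work following \cite{MS} concentrates on the symmetric oracle, which is correct with probability $(1+\delta)/2$; see \cite{LMT,PZ,XH,DMT,MPZ}. For balanced clusters, Xia and Huang \cite{XH} use best-arm identification to obtain a polynomial time algorithm with $O(n(k+\log n)/\delta^2+k^4\log^2n/\delta^4)$ queries, and they show that the first term has the right order. These results do not locate a threshold. Average-case optimal strategies for a noiseless oracle are studied in \cite{LPSS}, and the limit of vanishing error probability with repeatable queries is studied in \cite{TKVT}.

\vspace{0.1in}
\noindent{\bf The Incomplete Stochastic Block Model (SBM).}
Querying every pair produces an SBM, whose exact recovery threshold is known \cite{ABH,MNS,AS}. Mazumdar and Saha asked how the threshold changes when only some entries may be read. They gave a non-adaptive lower bound, and left open its constant, a matching algorithm, and the adaptive threshold \cite[Sections 1 and 4.1]{MS}. The closest results are those of Yun and Proutiere \cite{YP14,YP19}, who found the optimal error exponent of adaptive sampling when $k$ is fixed and a pair may be sampled repeatedly. Basu et al.\ \cite{BMOT} show a gain from adaptivity for two communities and a noisy neighborhood oracle. For fixed $k$, nearly all queries are spent on \emph{verifying} labels, and a change of measure at one item gives a tight lower bound. For $k\gg\log n$, nearly all queries are spent on \emph{finding} labels. An argument about one item at a time credits each query to both endpoints, and in this regime it loses at least a factor of two.

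\vspace{0.1in}
\noindent{\bf Sequential Search and Two-Armed Bandits.}
Classifying one item against known clusters amounts to finding the one good coin among $k$. The rule of always tossing the most probable coin is classical. Feldman \cite{Fe} proved it optimal for two coins; see Rodman \cite{Ro} for many coins and Zigangirov \cite{Zi} for a continuous-time search problem. Our algorithm uses this rule. Our main contribution is the proof that no use of the $\binom n2$ available pairs does better.

\vspace{0.1in}
\noindent{\bf Contributions.} We study the following problem. Here $p$ and $q$ are edge probabilities, so they correspond to $1-p$ and $1-q$ in the problem statement of \cite{MS}.

\begin{problem}[{\sf Incomplete-SBM}]
Each item $u\in[n]$ has a hidden label $\sigma_u\in[k]$, drawn independently from a distribution $\pi$. Given the labels, the answers $A_{uv}\in\{0,1\}$ are independent over unordered pairs, with mean $p$ if $\sigma_u=\sigma_v$ and mean $q$ otherwise. An algorithm reads at most $Q$ answers, chosen adaptively, and outputs $\hat\sigma\in[k]^n$. Its error $\err$ is the number of mislabeled items, minimized over permutations of $[k]$. \emph{Exact recovery} means that $\err=0$ with high probability, that is, with probability $1-o(1)$.
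\end{problem}

All parameters may depend on $n$. Throughout, we assume that for some constant $c_0>0$,
\begin{equation}\label{eq:assume}
1+c_0\le p/q\le 1/c_0,\qquad p\le 1-c_0,\qquad c_0\le k\pi_i\le 1/c_0\quad\text{for all } i .
\end{equation}
Logarithms are natural, $f\ll g$ means $f=o(g)$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence between Bernoulli distributions.

To state the threshold, take two coins. Under hypothesis $i\in\{1,2\}$, coin $i$ has bias $p$ and the other coin has bias $q$. A policy tosses one coin at a time, forever. Let $N_i$ be the total number of tosses of coin $i$. For $s,t\ge0$ and $x\in[0,\infty)^k$ define
\[
K(s,t)=\inf_{\text{policies}}\big(s\,\E_1N_2+t\,\E_2N_1\big),\qquad
F(x)=\sum_{i<j}K(x(i),x(j)),\qquad
Q^*=nF(\pi).
\]
Let $R=K(\frac12,\frac12)$, the least expected number of tosses of the worse coin under a uniform prior. For uniform $\pi$ we have $Q^*=n(k-1)R$. Our results are the following.

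\vspace{0.05in}
$\bullet$ {\it Lower Bound (Section~\ref{sec:lower}).}
If $k\gg\log n$, every algorithm with at most $(1-\varepsilon)Q^*$ queries mislabels $\Omega(n)$ items with high probability (Theorem~\ref{thm:lower}). There is no restriction on adaptivity or on running time.

\vspace{0.05in}
$\bullet$ {\it Matching Algorithms (Section~\ref{sec:alg}).}
If also $nq\gg k\log^2n$, then $(1+o(1))Q^*$ queries give exact recovery (Theorem~\ref{thm:upper}). For constant $p,q$ the algorithm runs in polynomial time whenever $k\ll\sqrt n/\log n$. For a sparse oracle ($p\to0$) the threshold is
\[
Q^*=(1+o(1))\,\frac{n}{D(q\|p)}\sum_{i<j}\min(\pi_i,\pi_j)\Big(2+\Big|\log\frac{\pi_i}{\pi_j}\Big|\Big).
\]
For the symmetric oracle and uniform $\pi$ it is $n(k-1)/(2\delta^2)$. For uniform $\pi$ the two theorems give the whole trade-off: the best achievable fraction of correct labels is $\min(1,Q/Q^*)+o(1)$.

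\vspace{0.05in}
$\bullet$ {\it Few Clusters (Section~\ref{sec:few}).}
Let $k$ be fixed, $\pi$ uniform, $p=a\log n/n$ and $q=b\log n/n$, as in \cite[Section 4.1]{MS}, with $(\sqrt a-\sqrt b)^2>k$. The critical fraction of entries is $k/(\sqrt a-\sqrt b)^2$ for non-adaptive algorithms and $1/(a\log\frac ab-a+b)$ for adaptive ones (Theorem~\ref{thm:few}). This part uses standard methods.

\vspace{0.05in}
We do not determine the threshold when $k\to\infty$ with $k=O(\log n)$, or outside assumption~\eqref{eq:assume}.

\section{Lower bound for many clusters}\label{sec:lower}

Put $\Lambda=(k-1)R$.

\begin{theorem}[{\sf Incomplete-SBM} Lower Bound]\label{thm:lower}
Suppose $\log n\ll k\ll n$, and fix $\varepsilon>0$. Every randomized adaptive algorithm with at most $Q$ queries satisfies, with high probability,
\[
\err\ \ge\ \frac{Q^*-Q}{\Lambda}-\varepsilon n .
\]
\end{theorem}

The idea is to treat $F(x)$ as the remaining cost of an item whose label has conditional law $x$. A query against a known item lowers this cost by at most one in expectation. A query between two unknown items is put aside until one of them becomes known, and is then charged to the other. There are two difficulties. First, the algorithm sees such an answer before it is charged, and may steer favorable answers to where they help most. Second, the answers put aside may jointly reveal a cluster. Lemma~\ref{lem:fair} rules out the first possibility and Lemma~\ref{lem:transfer} the second.

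Write $\rho=p/q$ and
\[
\xi_e=\kappa(A_e-q),\qquad \kappa=\frac{p-q}{q(1-q)}=\Theta(1),\qquad \beta=\sqrt{pq}+\sqrt{(1-p)(1-q)} .
\]
Then $1+\xi_e\le\rho$ is the likelihood ratio of the answer $A_e$, and $1-\beta\ge(\sqrt p-\sqrt q)^2/2=\Omega(q)$. The following facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:K}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $K$ is symmetric, concave, nondecreasing and homogeneous of degree one. Moreover
\[
\frac{\min(s,t)}p\le K(s,t)\le\frac{\sqrt{st}}{1-\beta},\qquad K(s+h,t)-K(s,t)\le K(h,t).
\]
\item $\E K(s(1+\xi),t)\ge K(s,t)-t$, where $\xi=\kappa(A-q)$ and $A\sim\mathrm{Bernoulli}(q)$.
\item The policy that always tosses the coin with larger posterior probability of bias $p$ attains $K$.
\item If $p=1-q=(1+\delta)/2$, then $R=1/(2\delta^2)$. In general,
\[
D(q\|p)\,K(s,t)=\min(s,t)\big(2+|\log(s/t)|\big)+O(p(s+t)).
\]
\end{enumerate}
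\end{lemma}

By symmetry and concavity, $F(x)\le\Lambda$ for every probability vector $x$. Also $\Lambda=\Theta(k/q)$ and $Q^*=\Theta(nk/q)$.

We use two tail bounds. Suppose successive events have conditional probabilities $h_1,h_2,\dots$, and $N$ of them occur. Then for every real $s$ and all $r,\mu>0$,
\begin{equation}\label{eq:poisson}
\E\exp\Big(sN-(e^s-1)\sum h_i\Big)\le1,\qquad \Pr\Big(N\ge r,\ \sum h_i\le\mu\Big)\le(e\mu/r)^r .
\end{equation}
Freedman's inequality \cite{Fr} concerns a martingale started at $0$ with increments bounded by $M$. The probability that it reaches absolute value $t$ while its total conditional variance is at most $v$ is at most $2\exp(-t^2/(2v+2Mt))$.

We may assume that the algorithm is deterministic, that it never repeats a query, and that $Q\le\min(Q^*,\binom n2)$. The proof has four constants, chosen in this order: $T$ large, $B$ large, $\eta$ small, and an integer $L$ large. We write $C$ for constants depending only on $c_0$. We write $C_1$ for constants that may also depend on $T$ and $B$, but \emph{not on $\eta$ or $L$}. Both may change from line to line. Asymptotic notation may depend on all four constants.

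\vspace{0.1in}
\noindent{\bf Step 1: Exposing labels.}
We run a bookkeeping process alongside the algorithm. The algorithm does not see it. Every item starts \emph{hidden} and is at some point \emph{exposed}, which means that its label is recorded.

A hidden item $u$ has $k$ \emph{arms} $(u,j)$ with weights $y_u(j)$, initially $k\pi_j$. Put $Y_u=\sum_jy_u(j)$ and $x_u=y_u/Y_u$. To \emph{apply} an answer $A_e$ to an arm is to multiply its weight by $1+\xi_e$. The \emph{load} of $u$ is the sum of $|A_e-q|$ over the queries so far that involve $u$. The rules are as follows.

\begin{enumerate}[leftmargin=*]
\item \emph{Queries.} If $u$ is hidden and $v$ is exposed, the query $uv$ is \emph{direct}, and $A_{uv}$ is applied to $(u,\sigma_v)$. If both are hidden, the query is \emph{blind}, and no weight changes. If both are exposed, nothing happens.
\item \emph{Audits.} Every positive blind answer $A_{uv}$ is audited at once. If $\sigma_u=\sigma_v$, the audit succeeds with probability $\eta$, and then both items are exposed. In all other cases it fails and nothing changes.
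\item \emph{Tests and forced exposures.} Before the next query, repeat the following operations, in a fixed order, as long as one is available. If an arm $(u,j)$ has weight above $B$, \emph{test} it: expose $u$ if $\sigma_u=j$, and set $y_u(j)=0$ otherwise. If a hidden item has load above $Tk$, \emph{force} its exposure.
\item \emph{Deliveries.} Whenever an item $v$ is exposed, each blind answer $A_{uv}$ with $u$ still hidden is \emph{delivered}, that is, applied to $(u,\sigma_v)$. The exception is that an arm which has received $L$ positive deliveries is \emph{closed} and receives no further deliveries. After a successful audit, the deliveries from one endpoint precede those from the other.
\item \emph{The end.} Let $\tau$ be the moment when the last query and the operations following it are complete. After $\tau$, force the exposure of the remaining items one at a time, following rules 3 and 4 after each.
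\end{enumerate}

A \emph{step} is a query, an audit, a test or a forced exposure, together with the deliveries it causes. There are at most $3n^2$ steps. The \emph{history} lists their outcomes, and the complete history determines $\sigma$. Let $P$ be its law. An exposure is \emph{ordinary} if it does not come from an audit.

\begin{lemma}\label{lem:bounds}
There is $\zeta>0$, depending only on $T$ and $c_0$, such that the following hold for every hidden item $u$ if $B$ is large enough.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Its weights are at most $B$ just before each query, and at most $B^*=B\rho^{L+1}$ at all times.
\item Its load is at most $2Tk$, and $Y_u\ge\zeta k$.
\item It is tested at most $CTk/\log B$ times, and each of its arms is tested at most once.
\item The total $\ell_1$ distance travelled by $y_u$ is $O(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Between one query and the next, and after the last query, an arm receives at most one direct answer and at most $L$ positive deliveries. This gives (a). By rule 3 the load is at most $Tk+1$.

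Applying $A_e$ changes the logarithm of a nonzero weight by at most $C|A_e-q|$. For at least $3k/4$ arms, the answers applied to the arm contribute at most $8T$ to the load. The weights of these arms stay in $[c_0e^{-CT},e^{CT}/c_0]$, so for large $B$ they are never tested. This gives (b).

A tested arm has used at least $(\log B)/C$ of the load, and after a failed test its weight stays $0$. This gives (c). An answer moves $y_u$ by at most $\kappa B^*|A_e-q|$, and a test moves it by at most $B^*$. This gives (d).
\end{proof}

We compare $P$ with a law $\tP$ under which each $x_u$ is treated as the conditional law of $\sigma_u$. The algorithm and the rules are the same, but the outcome of each step is drawn as follows, given the past.
\begin{itemize}[leftmargin=*]
\item A direct query on arm $(u,j)$ is positive with probability $q+(p-q)x_u(j)$. A blind query is positive with probability $q$. A query between exposed items has its true law.
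\item An audit of $uv$ succeeds with common label $j$ with probability $\eta\,x_u(j)x_v(j)$.
\item A test of $(u,j)$ succeeds with probability $x_u(j)$. A forced exposure draws $\sigma_u$ from $x_u$.
\end{itemize}
Lemma~\ref{lem:bounds} holds for every history, so it also holds under $\tP$. By the load bound there are at most $CTnk$ audits. Under $\tP$ each succeeds with conditional probability at most $\eta B/(\zeta k)$. Hence
\begin{equation}\label{eq:audit}
\text{the conditional success probabilities of all audits sum to at most } C_1\eta n .
\end{equation}
Let $N_a$ be the number of successful audits.

\vspace{0.1in}
\noindent{\bf Step 2: Delivered answers cannot be steered.}
Consider a function $g(y,j)$, depending on $n$, defined for $j\in[k]$ and $y\in[0,B^*]^k$ with $\sum_iy(i)\ge\zeta k$. Call it \emph{regular} if it is bounded and uniformly continuous in $y$ for the distance
\[
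d_j(y,y')=|y(j)-y'(j)|+\|y-y'\|_1/k,
\]
with a bound and a modulus of continuity that do not depend on $n$ or $j$. For an item $v$ with an ordinary exposure, put
\[
G_v=\sum_{u:\ A_{uv}\text{ is delivered to }u}(A_{uv}-q)\,g(y_u,\sigma_v),
\]
where $y_u$ is taken just before the delivery. Put $G_v=0$ for the other items. The load bound gives $|G_v|=O(k)$.

\begin{lemma}\label{lem:fair}
For every regular $g$ and every fixed $\gamma>0$,
\[
\tP\Big(\sum_v|G_v|>\gamma nk\Big)\le e^{-\omega(n)} .
\]
\end{lemma}

\begin{proof}
Scale so that $|g|\le1$. Let $z_u^t(j)=g(y_u,j)$, evaluated just before step $t$, if $u$ is then hidden and $(u,j)$ is not closed. Otherwise let $z_u^t(j)=0$. Define
\[
G_v^t(j)=\sum_{u:\ uv\text{ was a blind query before step }t}(A_{uv}-q)\,z^t_u(j).
\]
If $v$ has an ordinary exposure at step $t$, then $G_v=G_v^t(\sigma_v)$. Put $\gamma'=\gamma/(1+2T)$. \emph{Mark} the pair $(v,j)$ as soon as $|G_v^t(j)|>\gamma'k$ while $v$ is hidden. Fix $\theta>0$. We first show that few pairs are ever marked.

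Approximate $z_u^t(j)$ within $\gamma'/(4T)$ by a value $\hat z_u^t(j)$ from a fixed finite grid in $[-1,1]$. By regularity, this value needs to change only when $y_u$ has travelled a fixed positive $d_j$-distance since the last change, and once more when $z$ is set to zero. By Lemma~\ref{lem:bounds}(d) there are at most $Jnk$ changes in total, for a constant $J$. So all but at most $\theta k$ labels $j$ have at most $Jn/\theta$ changes.

Suppose that one of these labels is marked with at least $\theta n$ items. This is certified by a \emph{witness} consisting of:
\begin{itemize}[leftmargin=*]
\item an array $(\hat z_u^t)_{u,t}$ of grid values with at most $Jn/\theta$ changes;
\item a set $S$ of at least $\theta n$ items;
\item a step $t_v$ and a sign $s_v$ for each $v\in S$.
\end{itemize}
Since loads are at most $2Tk$, the witness satisfies
\begin{equation}\label{eq:witness}
\sum_{v\in S}s_v\sum_{u:\ uv\text{ blind before }t_v}(A_{uv}-q)\,\hat z_u^{t_v}\ \ge\ \theta\gamma'nk/2 .
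\end{equation}
There are $e^{O(n\log n)}$ possible witnesses. Fix one in advance. Under $\tP$ the left side of \eqref{eq:witness} is then a martingale, because each blind answer enters with a coefficient of size at most $2$ that is known before the answer. Its total conditional variance is at most $4qQ=O(nk)$. By Freedman's inequality, \eqref{eq:witness} has probability $e^{-\Omega(nk)}$. As $k\gg\log n$, a union bound shows that, except with probability $e^{-\Omega(nk)}$, at most $2\theta nk$ pairs are ever marked.

A pair $(v,j)$ can be the outcome of an ordinary exposure on at most two occasions: the test of that arm and the forced exposure of $v$. On each occasion the conditional probability is at most $B^*/(\zeta k)$, and it is known beforehand whether the pair is marked. By \eqref{eq:poisson}, the probability that at least $\gamma'n$ ordinary exposures land on marked pairs is at most
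\[
\big(4e\theta B^*/(\zeta\gamma')\big)^{\gamma'n}+e^{-\Omega(nk)} .
\]
Outside this event, $\sum_v|G_v|\le\gamma'nk+\gamma'n\cdot2Tk=\gamma nk$. Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

\vspace{0.1in}
\noindent{\bf Step 3: The lower bound under $\tP$.}
Let $\mathcal E$ be the event that $\err<(Q^*-Q)/\Lambda-7\varepsilon n$, where $0<\varepsilon<1$.

\begin{lemma}\label{lem:potential}
If $T$ and then $B$ are large enough, there are $c,\eta_0>0$, depending only on $c_0,\varepsilon,T,B$, with the following property. For every $\eta\le\eta_0$ and every $L$, we have $\tP(\mathcal E)\le e^{-cn}$ for all large $n$.
\end{lemma}

\begin{proof}
Let $\Phi=\sum_{u\text{ hidden}}F(x_u)$. Initially $\Phi=Q^*$. We bound its decrease up to time $\tau$.

Let $\Delta_A$ be the change in $F(x_u)$ when an answer $A\in\{0,1\}$ is applied to $(u,j)$. Drop the subscript $u$ and put $\xi=\kappa(A-q)$. By homogeneity,
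\begin{equation}\label{eq:delta}
\Delta_A=\frac{1}{Y+\xi y(j)}\Big(\sum_{l\ne j}\big[K((1+\xi)y(j),y(l))-K(y(j),y(l))\big]-\frac{\xi y(j)F(y)}{Y}\Big).
\end{equation}
By Lemma~\ref{lem:K}(a), the function $qK$ is bounded and $\frac12$-H\"older on bounded sets, uniformly in $n$. After multiplication by $q$, formula \eqref{eq:delta} involves only $y(j)$, averages of values of $qK$, and $Y/k\ge\zeta$. Hence $g(y,j)=q(\Delta_1-\Delta_0)$ is regular. Moreover $|g|\le C_1$ whenever all weights are at most $\rho B$.

Under $\tP$, an answer to a direct query has $1+\xi x(j)$ times its Bernoulli$(q)$ probability. So by \eqref{eq:delta} and Lemma~\ref{lem:K}(b), the expected change at a direct query is
\begin{equation}\label{eq:bellman}
q\Delta_1+(1-q)\Delta_0+(p-q)x(j)(\Delta_1-\Delta_0)\ \ge\ -\sum_{l\neq j}x(l)\ \ge\ -1 .
\end{equation}
This inequality holds for every value of $y$. Its third term is $O(1/k)$. Therefore every delivery satisfies
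\begin{equation}\label{eq:delivery}
\Delta_A=q\Delta_1+(1-q)\Delta_0+(A-q)(\Delta_1-\Delta_0)\ \ge\ -1-O(1/k)+(A-q)\,g(y,j)/q .
\end{equation}
We now account for all changes in $\Phi$.

\emph{(i) Main term.} Each answer is applied at most once. So the expected changes at direct queries, together with the terms $-1-O(1/k)$ in \eqref{eq:delivery}, total at least $-(1+o(1))Q\ge-Q-\varepsilon n\Lambda$.

\emph{(ii) Deliveries from ordinary exposures.} For these, the last terms in \eqref{eq:delivery} total at least $-\sum_v|G_v|/q$. By Lemma~\ref{lem:fair} this is at least $-\varepsilon n\Lambda$, except with probability $e^{-\omega(n)}$.

\emph{(iii) Audits.} A successful audit removes at most $2\Lambda$ from $\Phi$. All weights are at most $\rho B$ just before each of its deliveries, so their last terms in \eqref{eq:delivery} total at least $-C_1\Lambda$. The whole loss is at most $C_1N_a\Lambda$. By \eqref{eq:audit} and \eqref{eq:poisson} with $s=1$, it is at most $\varepsilon n\Lambda$, except with probability $\exp(-\varepsilon n/C_1+C_1\eta n)$.

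\emph{(iv) Forced exposures.} Each answer is positive with conditional probability at most $p$. So the loads sum to at most $Cnk$, except with probability $e^{-\Omega(nk)}$. Then at most $Cn/T$ exposures are forced before $\tau$. For large $T$ they cost at most $\varepsilon n\Lambda$.

\emph{(v) Tests.} For a test of $(u,j)$ put $h=x_u(j)$. Apart from deliveries, its expected change in $\Phi$ is
\[
-\sum_{l\ne j}K(h,x_u(l))\ge-C\sqrt{kh}/q .
\]
At most $n$ tests succeed. By \eqref{eq:poisson} with $s=-\frac12$, we have $\sum h\le2n$ except with probability $e^{-n/4}$. By Lemma~\ref{lem:bounds}(c) and Cauchy--Schwarz, the expected changes then total at least $-C\sqrt{T/\log B}\cdot nk/q$. For large $B$ this is at least $-\varepsilon n\Lambda$.

\emph{(vi) Fluctuations.} At direct queries and tests, the differences between the actual and expected changes (apart from deliveries) form a martingale with increments at most $\Lambda$. The conditional variance is at most $h\Lambda^2$ at a test and at most $pC_1^2/q^2$ at a direct query. If $\sum h\le2n$, the total is at most $3n\Lambda^2$ for large $n$. So the martingale is at least $-\varepsilon n\Lambda$, except with a further probability $2e^{-\varepsilon^2n/8}$.

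Outside the exceptional events, $\Phi\ge Q^*-Q-6\varepsilon n\Lambda$ at time $\tau$. Since $F(x_u)\le\Lambda$, at least $(Q^*-Q)/\Lambda-6\varepsilon n$ items are still hidden then.

The output is already determined at time $\tau$. Fix a permutation of its labels. Each hidden item has at most two occasions to be exposed with its predicted label, each of conditional probability $O(1/k)$. By \eqref{eq:poisson}, the probability that this happens for $\varepsilon n$ items is $e^{-\Omega(n\log k)}$. There are $k!=e^{o(n\log k)}$ permutations. Summing the exceptional probabilities proves the lemma.
\end{proof}

\vspace{0.1in}
\noindent{\bf Step 4: Returning to the true law.}
The audits are needed only in this step. They make it unlikely that a hidden item collects many positive blind answers from its own cluster, whatever the algorithm knows.

\begin{lemma}\label{lem:transfer}
For every event $\mathcal A$ determined by the history,
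\[
P(\mathcal A)\le\frac{(1-\eta)^L}{\eta^2}+e^{C_1\eta n+o(n)}\,\tP(\mathcal A)^{1/3} .
\]
\end{lemma}

\begin{proof}
Fix a complete history of positive $P$-probability. Call a pair \emph{internal} if its two labels agree. Let $W$ be the product of the Bernoulli$(q)$ probabilities of all answers. The $P$-probability of the history is at most
\[
W\,\eta^{N_a}\prod_u\pi_{\sigma_u}\prod_{e\text{ internal, queried}}(1+\xi_e),
\]
where we have dropped the factors $1-\eta$ of failed audits.

For $\tP$, collect the factors that belong to an item $u$. They are $1+\xi x_u(j)$ for each direct query, $1-x_u(j)$ for each failed test, and $x_u(\sigma_u)=y_u(\sigma_u)/Y_u$ at its exposure. The sum $Y_u$ starts at $k$. It is multiplied by exactly the first two kinds of factors, and by $1+\xi x_u(j)$ at each delivery to $u$. So the factors of $u$ multiply to
\[
\pi_{\sigma_u}\prod_{e\text{ applied to }(u,\sigma_u)}(1+\xi_e)\Big/\prod_{\text{deliveries to }u}(1+\xi x_u(j)).
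\]
The remaining factors under $\tP$ are $W$, $\eta^{N_a}$, the terms $1+\xi_e$ of internal queries between exposed items, and the probabilities of the failed audits. By \eqref{eq:audit} the last of these multiply to at least $e^{-C_1\eta n}$. Hence
\begin{equation}\label{eq:ratio}
\frac{dP}{d\tP}\le e^{C_1\eta n}\prod_{\text{deliveries}}(1+\xi x_u(j))\prod_{\substack{e\text{ internal, blind,}\\ \text{never delivered}}}(1+\xi_e).
\end{equation}

Let $I_u$ be the number of positive internal blind answers involving $u$. A positive internal blind answer that is never delivered either had a successful audit or met a closed arm $(u,\sigma_u)$. So the last product in \eqref{eq:ratio} is at most $\rho^{N_a+\sum_u(I_u-L)_+}$. Under $P$, each answer counted in $I_u$ exposes $u$ with probability $\eta$. Thus $P(I_u>t)\le(1-\eta)^t$ and $\E(I_u-L)_+\le(1-\eta)^L/\eta$. By Markov's inequality, the event
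\[
\mathcal G=\Big\{\sum_u(I_u-L)_+\le\eta n\Big\}
\]
fails with $P$-probability at most $(1-\eta)^L/\eta^2$.

For the first product in \eqref{eq:ratio} use $1+z\le e^z$. The deliveries after one successful audit contribute at most $C_1$ to the exponent, since there $x_u(j)\le\rho B/(\zeta k)$. The other deliveries contribute $\frac\kappa k\sum_vG_v$, for the regular function $g(y,j)=ky(j)/\sum_iy(i)$. Therefore, on $\mathcal G$,
\[
\frac{dP}{d\tP}\le\exp\Big(C_1\eta n+C_1N_a+\frac\kappa k\sum_vG_v\Big).
\]
By \eqref{eq:poisson} and \eqref{eq:audit}, $\tE e^{3C_1N_a}\le\exp(e^{3C_1}C_1\eta n)$. Since $\sum_v|G_v|=O(nk)$ always, Lemma~\ref{lem:fair} gives $\tE\exp(\frac{3\kappa}k\sum_vG_v)\le e^{o(n)}$. H\"older's inequality with three equal exponents now bounds $P(\mathcal A\cap\mathcal G)$ by the second term in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $T,B,c,\eta_0$ from Lemma~\ref{lem:potential}. The constant $C_1$ of Lemma~\ref{lem:transfer} does not depend on $\eta$ or $L$, so we can choose $\eta\le\eta_0$ with $C_1\eta<c/3$. The two lemmas give $\limsup_nP(\mathcal E)\le(1-\eta)^L/\eta^2$ for every $L$. The probability $P(\mathcal E)$ concerns only the algorithm and the true labels, so it does not depend on $L$. Hence $P(\mathcal E)\to0$. Replacing $\varepsilon$ by $\varepsilon/7$ finishes the proof.
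\end{proof}

\section{Algorithms}\label{sec:alg}

We first attain the threshold without regard to running time. We then replace the only slow part, which is the search for an initial sample of each cluster.

\begin{theorem}\label{thm:upper}
Suppose $k\gg\log n$ and $nq\gg k\log^2n$. There is an algorithm, given $p,q,k,c_0$ but not $\pi$, that achieves exact recovery and uses $(1+o(1))Q^*$ queries with high probability. It runs in polynomial time if $nq^2\gg k^2\log^2n$ or $nq\gg k^3\log^4n$.
\end{theorem}

\subsection{An algorithm that attains the threshold}
Let $w\to\infty$ sufficiently slowly. Put $N=\lceil wk\log n/q\rceil$ and $m=\lceil6\log n/(1-\beta)\rceil$. Let $r=\lceil C\log n/q\rceil$ for a large constant $C$.

\vspace{0.1in}
\noindent{\bf Algorithm 1.}

\noindent{\it Phase 1: Clustering a sample.}
\begin{enumerate}[noitemsep,leftmargin=*]
\item Take disjoint sets $U,U'$ of $N$ items each, and query all pairs in $U\cup U'$. Call an $r$-subset of $U$ \emph{dense} if at least $(p-\frac{p-q}{20})\binom r2$ of its pairs are positive.
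\item Let $S$ be the first dense set of unassigned items of $U$. Let $S'$ be the set of items of $U'$ that are positive with at least a $\frac{p+q}2$ fraction of $S$. Form a cluster from $S'$ and the items of $U$ that are positive with at least a $\frac{p+q}2$ fraction of $S'$.
\item Perform step 2 a total of $k$ times. Let $U_1,\dots,U_k$ be the resulting parts of $U$, and put $\hat\pi_i=|U_i|/|U|$.
\end{enumerate}

\noindent{\it Phase 2: Searching.} Treat each remaining item $u$ as follows.
\begin{enumerate}[noitemsep,leftmargin=*]
\item Set $\ell_1=\dots=\ell_k=1$.
\item Choose the first $j$ that maximizes $\hat\pi_j\ell_j$. Query $u$ with a new member of $U_j$, and multiply $\ell_j$ by $1+\xi$. Abort if this would be the $(m+1)$st query between $u$ and $U_j$.
\item If $\ell_j\ge n^3$, assign $u$ to cluster $j$. Otherwise return to step 2.
\end{enumerate}

\noindent{\bf Analysis.}

\begin{lemma}\label{lem:seed}
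Phase 1 uses $o(Q^*)$ queries. With high probability it clusters $U\cup U'$ correctly and, after relabeling, $|U_i|\ge m$ and $\hat\pi_i=(1+o(1))\pi_i$ for all $i$.
\end{lemma}

\begin{proof}
The number of queries is $O(N^2)=o(nk/q)$. Since $\pi_iN\gg\log n/q$, the Chernoff bound shows that every cluster has $(1+o(1))\pi_iN\gg m+r$ members in each of $U$ and $U'$.

Condition on the labels. The number of positive pairs in a given $r$-set is within $\frac{p-q}{20}\binom r2$ of its mean, except with probability $e^{-\Omega(qr^2)}$. For large $C$ this holds for all of the at most $n^r$ sets at once. Then every $r$-subset of a cluster is dense. Conversely, at least $90\%$ of the pairs in a dense set are internal, so at least $90\%$ of its items lie in one cluster.

Consider the ideal run that removes exactly this cluster at each repetition of step 2. Its $k$ sets $S$ depend only on the labels and on the answers inside $U$. They are therefore independent of the answers between $U$ and $U'$. By the Chernoff bound, all comparisons with $\frac{p+q}2$ in the ideal run are correct with high probability. The actual run then coincides with it.
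\end{proof}

\begin{lemma}\label{lem:search}
Given the conclusions of Lemma~\ref{lem:seed}, with high probability Phase 2 assigns every item correctly and uses at most $(1+o(1))Q^*$ queries.
\end{lemma}

\begin{proof}
Let $\sigma_u=i$, and extend the answers from each $U_j$ to an infinite independent sequence. Then $1/\ell_i$ and each $\ell_j$ with $j\ne i$ are nonnegative martingales of mean one. Each of them ever reaches $n^3$ with probability at most $n^{-3}$. After $m$ answers, the square root of each has mean $\beta^m\le n^{-6}$. So at that point $\ell_i\ge n^3$ and $\ell_j\le n^{-4}$, except with probability at most $n^{-4}$ each.

Suppose none of these exceptions occurs. Then $u$ is never assigned to a wrong cluster. A wrong cluster that has been queried $m$ times is not chosen again, and cluster $i$ is accepted within $m$ queries to it. The total failure probability over all items is $O(nk/n^3)=o(1)$.

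Let $M_j$ be the number of queries between $u$ and $U_j$. For $i\ne j$, the queries to $U_i\cup U_j$ form an initial segment of the policy in Lemma~\ref{lem:K}(c), with prior weights $\hat\pi_i,\hat\pi_j$. Therefore
\[
\hat\pi_i\,\E[M_j\mid\sigma_u=i]+\hat\pi_j\,\E[M_i\mid\sigma_u=j]\le K(\hat\pi_i,\hat\pi_j).
\]
Sum over $i<j$ and use that $K$ is monotone and homogeneous. The expected number of queries to wrong clusters is at most $(1+o(1))F(\pi)$. The correct cluster receives at most $m=o(k/q)$ queries. The costs of different items are independent and at most $km=O(F(\pi)\log n)$, so Hoeffding's inequality bounds their sum by $(1+o(1))nF(\pi)$.
\end{proof}

This proves the first part of Theorem~\ref{thm:upper}. Running Phase 2 on only $\gamma n$ items labels them correctly with at most $(\gamma+o(1))Q^*$ queries. For uniform $\pi$ we have $Q^*=n\Lambda$, so this matches Theorem~\ref{thm:lower} for every $\gamma\in(0,1)$.

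\subsection{A polynomial time algorithm}
Only Phase 1 has to change. Suppose first that $nq^2\gg k^2\log^2n$. We compare neighborhoods, as in \cite{BBC,MS}, but query a thin rectangle instead of a square.

\vspace{0.1in}
\noindent{\bf Algorithm 2.}
Keep $|U|=N$, take $|U'|=\lceil wk^2\log n/q^2\r\rceil$, and query $U\times U'$. Join $u,v\in U$ when
\[
\sum_{z\in U'}(A_{uz}-q)(A_{vz}-q)\ \ge\ \frac{c_0(p-q)^2|U'|}{2k}.
\]
Assign each $z\in U'$ to the part of $U$ with which it has the largest fraction of positive answers. Then run Phase 2.

\vspace{0.1in}
\noindent{\bf Analysis.}
We have $|U'|=o(n)$, and the rectangle costs $O(w^2k^3\log^2n/q^3)=o(nk/q)$ queries. With high probability every cluster has $(1+o(1))\pi_i|U'|$ members in $U'$. Condition on such labels.

The displayed sum has mean $0$ if $\sigma_u\ne\sigma_v$. If $\sigma_u=\sigma_v=i$, its mean is
\[
(1+o(1))(p-q)^2\pi_i|U'|=\Omega(wk\log n).
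\]
Its terms are independent and bounded, with total variance $O(q^2|U'|)$. By Bernstein's inequality, with high probability all the sums are within $O(\sqrt w\,k\log n)$ of their means. So $U$ is clustered correctly, and by the Chernoff bound so is $U'$. The conclusions of Lemma~\ref{lem:seed} hold again.

Suppose instead that $nq\gg k^3\log^4n$. Take $U'=\emptyset$ and $|U|=\lceil wk^2\log^2n/q\rceil$, and query all pairs in $U$ at cost $o(nk/q)$. Mukherjee, Peng and Zhang \cite[Section 1.1.1]{MPZ} give a polynomial time algorithm for a fully observed $N$-item block model with smallest cluster size $s$. It recovers all clusters with high probability provided that
\[
s\ge\frac{2^{13}\sqrt{p(1-q)N}\log N}{p-q}\qquad\text{and}\qquad q(1-q)\gg\frac{\log N}{s}.
\]
Both conditions hold for $N=|U|$ with high probability. This completes the proof of Theorem~\ref{thm:upper}.

\section{Few clusters: adaptive and non-adaptive queries}\label{sec:few}

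We turn to the regime of \cite[Section 4.1]{MS}. Fix $k\ge2$ and $a>b>0$, let $\pi$ be uniform, and let $p=a\log n/n$ and $q=b\log n/n$. Put
\[
H=\frac{(\sqrt a-\sqrt b)^2}{k},\qquad I=a\log\frac ab-a+b .
\]
Elementary inequalities give $I\ge kH$ and $I\ge b\log\frac ba-b+a$.

We use two results of Abbe and Sandon \cite{AS}. From the full matrix, exact recovery is impossible if $H<1$ and is possible in polynomial time if $H>1$. If $\log n$ in $p$ and $q$ is replaced by a function tending to infinity, a polynomial time algorithm mislabels $o(n)$ items with high probability.

\begin{theorem}\label{thm:few}
Let $H>1$ and $Q=\alpha\binom n2$, with $\alpha\in(0,1]$ fixed.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Non-adaptive exact recovery is possible if $\alpha>1/H$. If $\alpha<1/H$, every non-adaptive algorithm has $\err>0$ with high probability.
\item Adaptive exact recovery is possible in three rounds if $\alpha>1/I$. If $\alpha<1/I$, every algorithm has $\err>0$ with high probability.
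\end{enumerate}
Both algorithms run in polynomial time.
\end{theorem}

Part (a) closes the factor of two left in \cite{MS}. The constant in (b) is the one given by the exponent of Yun and Proutiere \cite{YP19} for repeatable queries. Part (b) shows that forbidding repetition costs nothing when $H>1$.

\begin{proof}
For $j\neq\sigma_u$, let $\lambda_{u,j}$ be the log-likelihood ratio of the observed answers between $\sigma$ and the labeling obtained by moving $u$ to cluster $j$. The posterior probability of the true partition is at most $k!/\sum_{u,j}e^{-\lambda_{u,j}}$. The probability of outputting the true partition while its posterior probability is at most $\theta$ is at most $\theta$. So for both lower bounds it suffices to show that $\sum_{u,j}e^{-\lambda_{u,j}}\to\infty$ in probability. We use $j=\sigma_u+1$ modulo $k$.

\emph{Non-adaptive.} If $\alpha>\alpha'>1/H$, query each pair independently with probability $\alpha'$. The positive answers form a block model with parameters $\alpha'a$ and $\alpha'b$, so \cite{AS} applies.

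Now let $\alpha<\alpha'<1/H$. There are $\Omega(n)$ items $u$ that lie in $\alpha_un$ queries with $\alpha_u\le\alpha'$. Let $S$ consist of $\lfloor n/\log^2n\rfloor$ of them. With high probability, each $u\in S$ has $\alpha_un/k+O(n/\log^2n)$ query partners in each cluster. Condition on such labels.

Consider the event that $u$ has exactly $\lfloor\alpha_u\sqrt{ab}\log n/k\rfloor$ positive answers outside $S$ in each of the clusters $\sigma_u$ and $j$. These events are independent over $u\in S$. By Stirling's formula each has probability at least $n^{-\alpha'H-o(1)}$. Independently of them, each $u$ has no positive answer inside $S$ with probability $1-o(1)$. So with high probability $n^{\Omega(1)}$ items have both properties, and each of these has $\lambda_{u,j}=o(1)$.

\emph{Adaptive lower bound.} Let $d_u$ be the number of queries involving $u$. Given $\sigma$, the ratio $\lambda_{u,j}$ is the sum of a martingale of variance $O(\log n)$ and a drift of at most
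\[
d_u\max\{D(p\|q),D(q\|p)\}=(I+o(1))\,d_u\log n/n .
\]
We have $\sum_ud_u\le\alpha n^2$. If $\alpha I<1$, then for some $\gamma>0$ there are $\Omega(n)$ items with drift at most $(1-2\gamma)\log n$. By Chebyshev's inequality, with high probability only $o(n)$ of the martingales exceed $\gamma\log n$. Hence $\sum e^{-\lambda_{u,j}}=\Omega(n^\gamma)$.

\emph{Adaptive algorithm.} Choose $x$ with $k/I<x<\min(1,k\alpha)$. Then choose $a'\in(b,a)$ with $x(a'\log\frac{a'}b-a'+b)>k$.
\begin{enumerate}[noitemsep,leftmargin=*]
\item Query each pair with probability $(\log n)^{-1/2}$. Use \cite{AS} to obtain a labeling $\sigma'$ with $o(n)$ errors.
\item Query each remaining pair with $\sigma'_u=\sigma'_v$ with probability $x$. \emph{Confirm} the label of $u$ if it receives at least $(xa'/k)\log n$ positive answers in this round.
\item Query all pairs that involve an unconfirmed item. Give each such item the most common label among its confirmed neighbors, where neighbors are items joined by a positive answer.
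\end{enumerate}

Condition on $\sigma$ and on a typical first round. The count in round 2 is a sum of independent indicators. Its mean is $(xa/k+o(1))\log n$ if $\sigma'_u$ is correct, and $(xb/k+o(1))\log n$ otherwise. By the Chernoff bound, a wrong label is confirmed with probability $o(1/n)$. A correct label is left unconfirmed with probability at most $n^{-c}$, for some $c>0$. So with high probability all confirmed labels are correct, and the three rounds use $(x/k+o(1))\binom n2<Q$ queries.

Since $H>1$, the Chernoff bound gives a $\gamma>0$ such that, with high probability, every item has at least $\gamma\log n$ more neighbors in its own cluster than in any other. It remains to show that every item has $o(\log n)$ unconfirmed neighbors.

Its neighbors found in round 1, and its other neighbors mislabeled by $\sigma'$, have expected number $o(\log n)$. By the Chernoff bound these counts are $o(\log n)$ for all items at once. Finally, consider the event that $u$ has $r$ further neighbors that are correctly labeled but unconfirmed. For constant $r$, its probability is at most $(np)^rn^{-cr+o(1)}$. To see this, ignore the pairs among these $r+1$ items in the counts of round 2, which makes the counts independent of each other and of the $r$ edges at $u$. Taking $r>2/c$ and a union bound over $u$ finishes the proof.
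\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:K}}\label{app}

\emph{Part (c).} Feldman's theorem \cite{Fe} states that, for every prior and every finite horizon, the policy in (c) minimizes the expected number of tosses of the worse coin. Letting the horizon grow gives (c) by monotone convergence.

\emph{Part (a).} The function $K$ is symmetric by definition. It is an infimum of linear functions with nonnegative coefficients, so it is concave, nondecreasing and homogeneous. Let $P_1,P_2$ be the laws of the tosses under the two hypotheses, for the policy in (c). Its $(r+1)$st toss contributes $\sum_o\min(sP_1(o),tP_2(o))$ to $K(s,t)$, where $o$ ranges over the outcomes of the first $r$ tosses. This is at most
\[
\sqrt{st}\sum_o\sqrt{P_1(o)P_2(o)}=\sqrt{st}\,\beta^r .
\]
The all-zero outcome alone gives at least $\min(s,t)(1-p)^r$. Summing over $r$ gives the two bounds on $K$. The last inequality follows from concavity and $K(0,t)=0$.

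\emph{Part (b).} Toss coin 1, at cost $t$, and then play optimally. After an outcome of Bernoulli$(q)$ probability $r$, the weights of the two hypotheses are $rs(1+\xi)$ and $rt$. By homogeneity, $K(s,t)\le t+\E K(s(1+\xi),t)$.

\emph{Part (d).} Let $p=1-q=(1+\delta)/2$. Whichever coin is tossed, the log-odds of the true hypothesis, in units of $\log\rho$, moves up by one with probability $p$ and down by one otherwise. The expected number of visits to level $-i$ is $\rho^{-i}/\delta$ for $i\ge0$. The worse coin is tossed at every negative level, and on average half the time at level $0$. So
\[
R=\frac1\delta\Big(\frac12+\frac1{\rho-1}\Big)=\frac1{2\delta^2}.
\]

For general $p$ and $q$, assume hypothesis 1. Let $-Z$ be the infimum of the log-likelihood ratio of coin 1 over its whole sequence of tosses. The reciprocal of this ratio is a martingale that tends to $0$, and the downward steps of the log-ratio have size $O(p)$. Optional stopping gives
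\[
e^{-z-O(p)}\le\Pr(Z\ge z)\le e^{-z}\qquad (z\ge0).
\]
Under the policy in (c), coin 2 is tossed until its own log-likelihood ratio first falls to or below $-Z-\log(t/s)$, up to the treatment of ties, and never afterwards. That ratio has drift $-D(q\|p)$ and downward steps of size $O(p)$. Wald's identity gives
\[
D(q\|p)\,\E_1N_2=\E\big(Z+\log(t/s)\big)_++O(p).
\]
The right side is $t/s+O(p)$ if $t\le s$, and $1+\log(t/s)+O(p)$ if $t\ge s$. Combining this with the same formula for $\E_2N_1$ proves (d). \qed

\end{document}
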